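\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cT}{\mathscr{T}}

\begin{document}

\title[The efficiency of pseudo-likelihood]{A universal efficiency bound for
pseudo-likelihood in semiparametric copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\it We prove that the maximum pseudo-likelihood estimate has asymptotic
efficiency at least $96/121$, relative to the semiparametric information bound,
throughout the bivariate Clayton, Gumbel, Frank, Joe, positive Ali--Mikhail--Haq
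and BB1 models. The bound holds at every bivariate frailty copula that satisfies
a log-concavity condition, for any number of parameters. There, no choice of
divergence and no other regular method can lower the variance by as much as
$21\%$. Without the condition no positive bound exists. We also describe the
smooth one-parameter models in which the estimate is exactly efficient,
construct non-Gaussian ones, and show that the five classical one-parameter
families are never of this kind away from independence.}
\end{abstract}

\maketitle

\section{Introduction and motivations}

\noindent In a semiparametric copula model one observes a sample from
$C_\theta(F_1(x_1),\ldots,F_d(x_d))$, where $\theta\in\Theta\subseteq\mathbf R^p$
and the continuous margins $F_j$ are unknown. The usual estimate of $\theta$
maximizes the copula log-likelihood at the rescaled ranks. This is the maximum
pseudo-likelihood (MPL) estimate of Oakes (1994), Genest et al.\ (1995) and Shih
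and Louis (1995). Bouzebda and Keziou (2010) embedded it in a class of estimates
indexed by a $\phi$-divergence, and asked which divergence is best for efficiency
and robustness. Further competitors are studied by Tsukahara (2005), Alquier et
al.\ (2023) and Okhrin and Zografos (2026). On the side of efficiency, all such
proposals raise one question: how much can any method gain over
pseudo-likelihood?

\vskip7pt\noindent
The benchmark is the semiparametric information bound (Bickel et al., 1993,
Section 4.7). It is attained under regularity conditions by the sieve estimate of
Chen et al.\ (2006). It is defined through coupled Sturm--Liouville equations and
is seldom explicit; see Maguluri (1993) for the Clayton model. The MPL estimate is
known to attain it at independence and in the bivariate normal copula model
(Klaassen and Wellner, 1997). Genest and Werker (2002) gave conditions for
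efficiency and argued that they are exceptional. For structured Gaussian models,
Hoff et al.\ (2014) and Segers et al.\ (2014) computed the bound, and the latter
found Toeplitz models in which the MPL efficiency is as low as $20\%$. To our
knowledge, no positive lower bound on the efficiency, uniform in the parameter,
has been proved for families such as those of Clayton, Gumbel or Frank.

\vskip7pt\noindent
These families consist of \emph{frailty copulas}
\begin{equation}\label{arch}
C(u,v)=\psi\big(\psi^{-1}(u)+\psi^{-1}(v)\big),\qquad \psi(x)=\E e^{-Gx},
\end{equation}
where $G$ is a positive random variable (Marshall and Olkin, 1988). Our main
result, Theorem \ref{main}, states that if $-x\psi''(x)/\psi'(x)$ is
nondecreasing, then
\[
\frac{\text{semiparametric variance bound}}
{\text{asymptotic variance of the MPL estimate}}\ \geq\ \frac{96}{121}=0.793\ldots
\]
The constant depends neither on the family, nor on the strength of the
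dependence, nor on $p$. The statement is of the same kind as the bound $108/125$
of Hodges and Lehmann (1956) for the Wilcoxon test. The theorem also shows that
ignorance of the margins multiplies the variance by at most $8/3$.

\vskip7pt\noindent
We then turn to exact efficiency. It occurs in only two ways. Either estimating
the margins costs nothing, or the model is obtained by reweighting a single
density with functions of the separate coordinates. The normal model is of the
second kind, and we construct infinitely many others.

\vskip7pt\noindent
Our starting point is that pseudo-likelihood stands to efficient estimation as
ordinary least squares stands to generalized least squares. We can therefore
borrow the invariant subspace criterion of Kruskal (1968) and the Kantorovich
inequality (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). The main work
is to bound the relevant condition number uniformly. This is done in Lemma
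\ref{key}: for a known copula in the above class, a pair carries at most $8/3$
times the information about its common margin that one coordinate carries. All
proofs are collected in the appendix.

\section{Two asymptotic variances}

\noindent Fix a copula $C=C_\theta$ whose density $c$ is positive and infinitely
differentiable on $(0,1)^d$. Put $\ell=\log c$ and let $U$ have law $C$. Norms
and inner products are those of $L^2_0(C)$, the space of centered square
integrable functions. We call $C$ \emph{smooth} if $c$ is positive and infinitely
differentiable on the \emph{closed} cube. A model is smooth if this holds jointly
in $(\theta,u)$.

Let $s=\partial_\theta\log c_\theta$ be the score. We always assume that its
components are square integrable and linearly independent, and that
$\E[s\mid U_j]=0$. Thus $s$ is orthogonal to
\[
\cA:=\Big\{\textstyle\sum_j w_j(u_j):\ w_j\in L^2(0,1),\ \int w_j=0\Big\}.
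\]
The information for known margins is the Gram matrix $I:=\langle s,s\rangle$.
Replacing $F_j$ by $F_j+t\,h_j(F_j)$, with $h_j\in C_c^\infty(0,1)$, produces the
score
\begin{equation}\label{A}
Ah:=\frac1c\sum_j\partial_j(h_jc)=\sum_j\big(h_j'+h_j\,\partial_j\ell\big),
\qquad \E[Ah\mid U_j]=h_j'(U_j).
\end{equation}
Let $\cT$ be the closure of the set of these scores. The \emph{efficient
information} $I_*$ is the Gram matrix of the projection of $s$ on $\cT^\perp$. By
the convolution theorem, $I_*^{-1}$ is a lower bound for the asymptotic variance
of regular estimates.

Under the conditions of Genest et al.\ (1995) or Tsukahara (2005), the MPL
estimate is asymptotically normal with variance
\begin{equation}\label{V}
V:=I^{-1}\langle s+W,s+W\rangle I^{-1},\qquad W:=\sum_jW_j(u_j),
\end{equation}
where $\int W_j=0$ and $W_j'=-\E[\partial_js\mid U_j]$. Differentiating
$\E[s\mid U_j]=0$ turns the last relation into
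\begin{equation}\label{W}
W_j'(t)=\E[s\,\partial_j\ell\mid U_j=t].
\end{equation}
We take \eqref{V} and \eqref{W} as the definition of $V$. Our theorems compare
$V$ with $I_*^{-1}$, and so apply to the estimate whenever it has its usual limit
law. For $p=1$ its efficiency is $e:=1/(VI_*)$. Two conditions will be used.
\begin{enumerate}
\item[(C.1)] Each $Ah$ is square integrable, and
$\|Ah\|^2\le K\sum_j\int h_j'^2$ for some constant $K$.
\item[(C.2)] For some $\delta>0$, $\|\sum_jw_j\|^2\ge\delta\sum_j\int w_j^2$ for
all centered $w_j\in L^2(0,1)$.
\end{enumerate}
Both hold for a smooth copula, since $\partial_j\ell$ is bounded and $c$ is
bounded below.

If $C$ is bivariate and exchangeable and $s(u,v)=s(v,u)$, then $W$ and the
projection of $s$ on $\cT$ are symmetric. We may then replace all spaces by their
symmetric parts, and require the two inequalities only for $h_1=h_2$ and
$w_1=w_2$. We call this the \emph{symmetric setting}. In either setting, let $P$
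be the orthogonal projection on $\cA$, and put
\[
\kappa:=\sup_{h\neq0}\ \|Ah\|^2/\|PAh\|^2 .
\]
This number depends on the copula but not on the model through it.

\begin{theorem}\label{spectral}
Assume (C.1) and (C.2). Then $\kappa<\infty$, and $\cT=\{w+Bw:w\in\cA\}$ for an
operator $B:\cA\to\cA^\perp$ with $\|B\|^2=\kappa-1$. With $M:=\Id+BB^*$,
\begin{equation}\label{two}
W=-B^*s,\qquad V=I^{-1}\langle s,Ms\rangle I^{-1},\qquad
I_*=\langle s,M^{-1}s\rangle .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item In the order of symmetric matrices,
\[
I^{-1}\le I_*^{-1}\le V\le\kappa I^{-1},\qquad
V\le\frac{(1+\kappa)^2}{4\kappa}\,I_*^{-1}.
\]
\item $V=I_*^{-1}$ if and only if the span of the components of $s$ is invariant
under $M$. For $p=1$ this means that either
\begin{enumerate}
\item[(a)] $W=0$, or
\item[(b)] $s=Bw$, where $B^*Bw=\lambda w$ for some $\lambda>0$.
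\end{enumerate}
\item Let $d=2$, let (C.1) and (C.2) hold without the symmetry restriction, and
let $B$ be compact, as it is when $C$ is smooth. Then the infimum of $e$ over
one-parameter models through $C$ is $4\kappa/(1+\kappa)^2$. In the symmetric
setting the same holds for exchangeable models.
\end{enumerate}
\end{theorem}

\noindent Part (2) is a spectral form of the criterion, used by Genest and Werker
(2002), that the influence function belong to the tangent space of the model.

\section{A universal bound for the efficiency}

\noindent We consider the copulas \eqref{arch} under a shape condition.
\begin{enumerate}
\item[(C.3)] The function $\mu(x):=-x\psi''(x)/\psi'(x)$ is nondecreasing on
$(0,\infty)$.
\end{enumerate}
Equivalently, $\log\psi^{-1}(U_1)$ has a log-concave density. Let
$\rho_{\max}\le1$ denote the maximal correlation of $U_1$ and $U_2$.

\begin{theorem}\label{main}
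Let $C$ be a bivariate frailty copula satisfying (C.3). Then (C.1) and (C.2) hold
in the symmetric setting, and
\[
\kappa\le\tfrac43(1+\rho_{\max})\le\tfrac83 .
\]
Hence, in every exchangeable model through $C$, with any number of parameters,
\[
I_*^{-1}\le V\le\frac{121}{96}\,I_*^{-1}\qquad\text{and}\qquad
V\le\frac83\,I^{-1}.
\]
In the Clayton model, $\liminf_{\theta\to\infty}I/I_*\ge(\pi^2+12)/9\approx2.43$.
So $8/3$ cannot be replaced by a number smaller than this.
\end{theorem}

\subsection{Examples}
Put $\alpha=1/\theta$. The following generators are Laplace transforms (Joe,
1997).
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
\text{Family}&\psi(x)&\mu(x)\\ \hline
\text{Clayton, }\theta>0&(1+x)^{-\alpha}&(1+\alpha)x/(1+x)\\
\text{Gumbel, }\theta>1&\exp(-x^\alpha)&1-\alpha+\alpha x^\alpha\\
\text{Frank, }\theta>0&-\alpha\log\{1-(1-e^{-\theta})e^{-x}\}
 &x/\{1-(1-e^{-\theta})e^{-x}\}\\
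\text{Joe, }\theta>1&1-(1-e^{-x})^\alpha&\alpha x+(1-\alpha)x/(1-e^{-x})\\
\text{AMH, }0<\theta<1&(1-\theta)/(e^x-\theta)&x\coth\{(x-\log\theta)/2\}
\end{array}
\]
Here AMH stands for Ali--Mikhail--Haq. Each $\mu$ is increasing. For the Frank
and Joe families this follows from $(1+x)e^{-x}\le1$, and for the AMH family from
$\sinh x\ge x$.

If $\psi$ is a Laplace transform satisfying (C.3), so is $\psi(x^\beta)$ for
$0<\beta\le1$, because $\log\psi^{-1}(U_1)$ is only rescaled. This covers the
two-parameter families BB1 and BB6 of Joe (1997). Reversing a coordinate changes
none of $I$, $I_*$ and $V$. Survival and rotated versions, including the Frank
copulas with $\theta<0$, are therefore covered too.

\subsection{Other copulas}
At normal copulas the worst case can be computed exactly. On the other hand, some
condition like (C.3) is needed in Theorem \ref{main}.

\begin{theorem}\label{other}
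\begin{enumerate}
\item At the bivariate normal copula with correlation $\rho\in(-1,1)$, the
operator $\Id+B^*B$ has an orthogonal basis of eigenfunctions, with eigenvalues
\[
\kappa_{n,\pm}=\frac{(n-1)(1\pm\rho^n)+1+\rho^2+\cdots+\rho^{2n-2}}{n},
\qquad n\ge1 .
\]
Every one-parameter model through this copula has $e>3/4$ there. No larger
constant is valid for all $\rho$ and all models.
\item For every $\epsilon>0$ there are a smooth frailty copula and a smooth
exchangeable model through it for which $e<\epsilon$ at that copula.
\end{enumerate}
\end{theorem}

\section{Models in which the estimate is efficient}

\noindent Let $p=1$. We say that a model is of type (a) or (b) at $\theta$
according to the two cases of Theorem \ref{spectral}(2). By \eqref{W}, type (a)
is the explicit condition $\E[s\,\partial_j\ell\mid U_j]=0$ for all $j$. It holds,
for instance, if $c_\theta(u,v)=k_\theta(u-v)$ with $k_\theta$ even and
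$1$-periodic. The next theorem describes type (b), in any dimension.

\begin{theorem}\label{flow}
\begin{enumerate}
\item Let a smooth model be of type (b) on an interval containing $\theta_1$. On
this interval each $C_\theta$ is the copula of a density
\begin{equation}\label{tilt}
c_{\theta_1}(x)\exp\{a_{\theta,1}(x_1)+\cdots+a_{\theta,d}(x_d)\}.
\end{equation}
In particular, $c_\theta$ cannot tend uniformly to $1$ at an end of the interval.
\item Conversely, let $C$ be smooth and let $\lambda>0$ be a simple eigenvalue of
$B^*B$. There is a smooth model through $C$ that is of type (b) at all its points
and has eigenvalue $\lambda$ at $C$. It is locally unique up to
reparametrization.
\item Such an eigenvalue exists at the Farlie--Gumbel--Morgenstern (FGM) density
$1+\vartheta(2u-1)(2v-1)$ for all small $\vartheta>0$, and at every smooth copula
density close enough to it in $C^1$.
\end{enumerate}
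\end{theorem}

\begin{remark}
Reweighting as in \eqref{tilt} preserves the local dependence function
$\partial_1\partial_2\log c$ of Holland and Wang (1987). Starting from densities
close in $C^2$ to the FGM density, parts (2) and (3) thus give infinitely many
non-Gaussian models, totally positive of order two, with $V=I_*^{-1}>I^{-1}$
everywhere.

The normal model fits the same pattern. Its members with $\rho>0$ are all copulas
of reweightings of $e^{xy}$, and its score corresponds to
$\kappa_{2,+}=1+\rho^2$. It can reach independence because its log-density is
unbounded.
\end{remark}

\begin{theorem}\label{never}
For each of the five families in the table, and at every parameter value listed
there,
\[
\frac{96}{121}\le e<1 .
\]
\end{theorem}

\section{The choice of the divergence}

\noindent Let $p=1$, and let $\phi$ be convex and infinitely differentiable on
$(0,\infty)$, with $\phi''(1)=1$. Up to a constant, the dual $\phi$-divergence
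estimate of Bouzebda and Keziou (2010) has the estimating function
\[
q:=c^{-2}\phi''(1/c)\,s .
\]
Under the conditions of their Section 3, its asymptotic variance is
\begin{equation}\label{Vphi}
V_\phi=\frac{\Var\big(q+\sum_jW_j^q\big)}{(\E[qs])^2},\qquad
(W_j^q)'=-\E[\partial_jq\mid U_j].
\end{equation}
Put $\gamma:=2+\phi'''(1)$. For a power divergence this is the usual index, so
that $\gamma=0$ for pseudo-likelihood and $\gamma=2$ for the $\chi^2$-divergence.

\begin{proposition}\label{div}
\begin{enumerate}
\item In the setting of Theorem \ref{main}, $V_\phi\ge\frac{96}{121}V$ for every
$\phi$.
\item Consider a smooth model with $c_0=1$, and let $s_0$ be its score at $0$.
Let $\Delta$ be the distance in $L^2([0,1]^d)$ from $s_0^2$ to the span of $s_0$
and all additive functions. As $\theta\to0$,
\[
VI_*=1+O(\theta^4),\qquad
V_\phi I_*=1+\gamma^2\theta^2\,\frac{\Delta^2}{\int s_0^2}+o(\theta^2).
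\]
\end{enumerate}
\end{proposition}

\begin{remark}
Bouzebda and Keziou (2010) simulate the FGM model. There $s_0=xy$ with $x,y$
uniform on $[-1,1]$, and the residual of $s_0^2$ is
$(x^2-\frac13)(y^2-\frac13)$. Hence
$V_\phi I_*=1+\frac{16}{225}\gamma^2\theta^2+o(\theta^2)$. Near independence,
pseudo-likelihood is thus more efficient in this model than any other given power
divergence.
\end{remark}

\section{Concluding remarks}

\noindent In the standard bivariate frailty families, pseudo-likelihood is never
efficient away from independence, yet the possible gain in variance is always
below $21\%$. We do not claim that $96/121$ is the best constant, and for a given
family the efficiency may be much higher. Theorem \ref{main} does not cover
dimensions $d\ge3$, the Galambos, H\"usler--Reiss and Student families, or
boundary points with infinite information. Theorem \ref{flow}(2) leaves multiple
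eigenvalues open. We have not treated the robustness part of the question of
Bouzebda and Keziou.

\section{Appendix}

\noindent The function $Ah$ is unchanged by a smooth monotone change of each
coordinate, provided that $c$ is transformed as a density and $h_j$ as a
velocity. We use this freely. We also need the classical Bochner identity: for a
density $e^{-\Phi}$ and compactly supported $h_j$,
\begin{equation}\label{bochner}
\E(Ah)^2=\sum_j\E h_j'^2+\sum_{j,k}\E[h_jh_k\,\partial_j\partial_k\Phi].
\end{equation}
Indeed, integration by parts gives $\E(Ah)^2=-\sum_j\E[h_j\partial_jAh]$ and
$-\E[h_j(h_j''-h_j'\partial_j\Phi)]=\E h_j'^2$. In our applications the
integrands are bounded, or have polynomial growth under a normal law.

\begin{lemma}\label{key}
For a bivariate frailty copula satisfying (C.3) and every
$h\in C_c^\infty(0,1)$,
\[
\|A(h,h)\|^2\le\frac83\int_0^1h'^2 .
\]
\end{lemma}

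\begin{proof}[Proof of Lemma \ref{key}]
Put $X=\psi^{-1}(U_1)$, $Y=\psi^{-1}(U_2)$, $Z=X+Y$, $f=-\psi'$ and $g=\psi''$.
Then $X$ has density $f$, and $(X,Y)$ has density $g(x+y)$. Define
\[
m_1=-f'/f,\qquad m_2=-g'/g,\qquad v_i=-m_i',\qquad b=m_2-m_1 .
\]
The functions $f$ and $g$ are mixtures of exponentials, hence log-convex, so
$v_i\ge0$. For the same reason $m_i$ and $v_i$ are bounded on every half-line
$[x_0,\infty)$ with $x_0>0$. From $g=m_1f$ we get $v_1=m_1b$. Since $\mu=xm_1$,
condition (C.3) gives
\begin{equation}\label{b}
0\le z\,b(z)\le1,\qquad z>0 .
\end{equation}

\emph{Step 1: two integral inequalities.} The relations $-b'=v_2-v_1$ and
$v_1=m_1b$ yield
\begin{equation}\label{riccati}
v_2\,g=-(bg)'-b^2g .
\end{equation}
As $g$ is decreasing and integrable at infinity, $zg(z)\to0$. By \eqref{b}, the
integrations by parts below therefore have no boundary term at infinity.
Multiply \eqref{riccati} by $z$, and use $bg=v_1f$ and \eqref{b}, to get
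\begin{equation}\label{first}
\int_x^\infty z\,v_2g\,dz=x\,v_1(x)f(x)+\int_x^\infty b(1-zb)g\,dz
\ \ge\ x\,v_1(x)f(x).
\end{equation}
Multiplying instead by $z(z-t)$, for $t>0$, gives
\begin{align}
\int_t^\infty z(z-t)\,v_2g\,dz
&=\int_t^\infty\big\{(2z-t)b-z(z-t)b^2\big\}g\,dz\nonumber\\
&=\int_t^\infty\big\{1-(1-zb)\big(1-(z-t)b\big)\big\}g\,dz\ \le\ f(t).
\label{second}
\end{align}

\emph{Step 2: comparison of the pair with one coordinate.} Now write
$h\in C_c^\infty(0,\infty)$ for the velocity in the coordinate $x$, and put
$h(x)=x\eta(x)$. The integral on the right side of the lemma is
$Q:=\E\{(hf)'(X)/f(X)\}^2$. Apply \eqref{bochner} to the pair, to $X$, and to
$\log X$, for which the velocity is $\eta$. This gives
\begin{align}
\|A(h,h)\|^2&=2\E h'(X)^2-\E\big[\{h(X)+h(Y)\}^2v_2(Z)\big],\nonumber\\
Q&=\E h'(X)^2-\E\big[h(X)^2v_1(X)\big],\nonumber\\
Q&=\E\{X\eta'(X)\}^2+\E\big[\eta(X)^2X\mu'(X)\big]
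\ \ge\ \int_0^\infty t^2\eta'(t)^2f(t)\,dt. \label{Q}
\end{align}
For $z=x+y$ we have the identity
\[
\{x\eta(x)+y\eta(y)\}^2=z\{x\eta(x)^2+y\eta(y)^2\}-xy\{\eta(x)-\eta(y)\}^2 .
\]
Put $D:=\E[XY\{\eta(X)-\eta(Y)\}^2v_2(Z)]$. By \eqref{first},
\begin{equation}\label{D}
\|A(h,h)\|^2-2Q=D+2\int_0^\infty x\eta(x)^2
\Big\{xv_1(x)f(x)-\int_x^\infty zv_2g\,dz\Big\}dx\ \le\ D .
\end{equation}

\emph{Step 3: the bound for $D$.} For $x<y$, the Cauchy--Schwarz inequality
bounds $\{\eta(y)-\eta(x)\}^2$ by each of
\[
(y-x)\int_x^y\eta'(t)^2dt\qquad\text{and}\qquad
\frac{y-x}{xy}\int_x^yt^2\eta'(t)^2dt .
\]
Average these bounds with weights $2/3$ and $1/3$. Since $v_2\ge0$, symmetry and
Fubini's theorem give
\[
D\le\frac23\int_0^\infty\eta'(t)^2
\iint_{x<t<y}(y-x)(2xy+t^2)\,(v_2g)(x+y)\,dx\,dy\ dt .
\]
Change variables to $z=x+y$ and $r=xy$. Then $dz\,dr=(y-x)\,dx\,dy$, and the
region becomes $z>t$, $0<r<t(z-t)$. Moreover
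\[
\int_0^{t(z-t)}(2r+t^2)\,dr=t^2z(z-t).
\]
By \eqref{second} the double integral is at most $t^2f(t)$. Then \eqref{Q} gives
$D\le\frac23Q$, and \eqref{D} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectral}]
By (C.2), $\cA$ is closed. Taking the inner product of $Ah$ with $\sum_jh_j'$
and using \eqref{A}, we get
\begin{equation}\label{lower}
\|PAh\|^2\ge\frac{\big(\sum_j\int h_j'^2\big)^2}{\|\sum_jh_j'\|^2}
\ge\frac1d\sum_j\int h_j'^2 .
\end{equation}
With (C.1), this shows that $\kappa<\infty$, that
$\cT=\{Ah:h_j\in H_0^1(0,1)\}$, and that $P$ is injective on $\cT$ with closed
range. If $\sum_jw_j\in\cA$ is orthogonal to $\cT$, then $\int w_jh_j'=0$ for all
$h_j$, so $w_j=0$. Thus $P$ maps $\cT$ onto $\cA$. Hence $\cT$ is the graph of an
operator $B$, and $1+\|B\|^2=\kappa$.

For $w\in\cA$, we have $s+w\perp\cT$ if and only if $w=-B^*s$. By \eqref{A}, this
orthogonality also means
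\[
\int w_jh_j'+\int h_j\,\E[s\,\partial_j\ell\mid U_j]=0\qquad\text{for all }h_j,
\]
which is \eqref{W}. So $W=-B^*s$, and the formula for $V$ follows. For any
$\sigma\in\cA^\perp$, the squared distance from $\sigma$ to $\cT$ is
\[
\min_{w\in\cA}\big\{\|w\|^2+\|\sigma-Bw\|^2\big\}
=\langle\sigma,M^{-1}\sigma\rangle ,
\]
the minimum being attained at $w=B^*M^{-1}\sigma$. This proves \eqref{two}.

(1) and (2). After a linear change of parameter we may take $I=\Id$. Write $M$ in
blocks relative to the span of $s$ and its complement. Then
\[
V=M_{11},\qquad I_*^{-1}=M_{11}-M_{12}M_{22}^{-1}M_{21}.
\]
So $I_*^{-1}\le V$, with equality if and only if $M_{21}=0$. For $p=1$ equality
means $BB^*s=\lambda s$. This is (a) if $\lambda=0$, and (b) with
$w=B^*s/\lambda$ if $\lambda>0$.

The spectrum of $M$ lies in $[1,\kappa]$. This gives $I_*\le\Id$,
$V\le\kappa\,\Id$ and $M+\kappa M^{-1}\le(1+\kappa)\Id$. Consequently
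\[
V\le(1+\kappa)\Id-\kappa I_*\le\frac{(1+\kappa)^2}{4\kappa}I_*^{-1}.
\]

(3) If $w=PAh$, then
\begin{equation}\label{B}
Bw=(\Id-P)\sum_jh_j\,\partial_j\ell,\qquad h_j'=\E[w\mid U_j].
\end{equation}
For a smooth copula $B$ is therefore compact, because $H^1_0$ embeds compactly in
$C[0,1]$. When $B$ is compact, the spectrum of $M$ contains both $1$ and
$\kappa$. A function $s\in\cA^\perp$ with half its spectral mass near each of
these points has $e$ arbitrarily close to $4\kappa/(1+\kappa)^2$.

For $k\in C_c^\infty((0,1)^2)$, the function $c^{-1}\partial_1\partial_2k$ is the
score of the model $C+\theta k$. It remains to show that these scores are dense
in $\cA^\perp$. If $t\in\cA^\perp$ is orthogonal to all of them, then
$\partial_1\partial_2t=0$ as a distribution, so $t=t_1(u)+t_2(v)$. Condition
(C.2) gives $\rho_{\max}<1$. Every truncation $\bar t_2$ of $t_2$ satisfies
\[
(1-\rho_{\max}^2)\Var\,\bar t_2(U_2)\le\E\,\Var(\bar t_2(U_2)\mid U_1)
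\le\|t\|^2 .
\]
Hence $t_1$ and $t_2$ are square integrable, so $t\in\cA$ and $t=0$. In the
symmetric setting, symmetrize $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each $Ah$ is bounded, and Lemma \ref{key} gives (C.1). The coordinates are
independent and identically distributed given $G$. So $w(U_1)$ and $w(U_2)$ have
nonnegative covariance, and (C.2) holds with $\delta=1$. The first inequality in
\eqref{lower} gives
\[
\|PA(h,h)\|^2\ge\frac{2}{1+\rho_{\max}}\int h'^2 .
\]
Together with Lemma \ref{key}, this bounds $\kappa$. The variance bounds follow
from Theorem \ref{spectral}(1), since $(1+\kappa)^2/(4\kappa)=121/96$ at
$\kappa=8/3$.

In the Clayton model, $g(z)=\alpha(\alpha+1)(1+z)^{-\alpha-2}$. Let
$\tau=\theta\,\partial_\theta\log g(x+y)$, at fixed $(x,y)$. This is a score in
an exponential family, and $\|\tau\|^2=1+\alpha^2/(1+\alpha)^2$. By the chain
rule, $\tau=\theta s+A(h,h)$ with $h(u)=-u\log u\in H_0^1$. Since $\int h'^2=1$,
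we have $\|P\tau\|\ge1$, and so $\|(\Id-P)\tau\|\le\alpha$. Put $J=\theta^2I$.
Then $|\langle\tau,\theta s\rangle|\le\alpha\sqrt J$, and
\[
\theta^2I_*\le\Big\|\frac{\theta s+J\tau}{1+J}\Big\|^2
\le\frac{J}{1+J}\,(1+\alpha+\alpha^2).
\]
Thus $I/I_*\ge(1+J)/(1+\alpha+\alpha^2)$.

Put $T_j=-\theta\log U_j$ and $S=e^{T_1}+e^{T_2}-1$. Differentiation of the
Clayton log-density gives
\[
\theta s=\frac1{1+\alpha}+T_1+T_2+\alpha\log S
-(2+\alpha)\frac{T_1e^{T_1}+T_2e^{T_2}}{S}.
\]
As $\theta\to\infty$, $T_1\to\infty$ in probability. Also $T_2-T_1$ converges in
law to a standard logistic variable $L$, because
$\mathbf P(Y>y\mid X=x)=\{1+y/(1+x)\}^{-1-\alpha}$. So $\theta s$ converges in
law to $1-L\tanh(L/2)$. This is the logistic scale score, whose second moment is
$(\pi^2+3)/9$. Fatou's lemma gives $\liminf J\ge(\pi^2+3)/9$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{other}]
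(1) Use standard normal coordinates. By \eqref{bochner},
\[
\|Ah\|^2=\E h_1'^2+\E h_2'^2
+\frac{\E h_1^2+\E h_2^2-2\rho\,\E h_1h_2}{1-\rho^2}.
\]
The $j$th marginal score has second moment $\E h_j'^2+\E h_j^2$. So (C.1) holds,
and (C.2) holds because $\rho_{\max}=|\rho|$.

Let $H_n$ be the monic Hermite polynomials, which span a dense subspace of the
Gaussian Sobolev space. Put $t_{n,\pm}=A(H_{n-1},\pm H_{n-1})$ and
$w_{n,\pm}=H_n(x)\pm H_n(y)$. Recall that $\E H_n(X)H_m(Y)$ equals $n!\rho^n$ if
$n=m$ and $0$ otherwise, and that $xH_{n-1}-H_{n-1}'=H_n$. It follows that the
$t_{n,\pm}$ and the $w_{n,\pm}$ are orthogonal bases of $\cT$ and $\cA$, and that
$t_{n,\pm}$ is orthogonal to each $w$ with different indices. Furthermore
\begin{gather*}
\|t_{n,\pm}\|^2=2(n-1)!\Big\{n-1+\frac{1\mp\rho^n}{1-\rho^2}\Big\},\\
\langle t_{n,\pm},w_{n,\pm}\rangle=-2\,n!,\qquad
\|w_{n,\pm}\|^2=2\,n!\,(1\pm\rho^n).
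\end{gather*}
Hence $\|t_{n,\pm}\|^2/\|Pt_{n,\pm}\|^2=\kappa_{n,\pm}$. These numbers are less
than $3$ and tend to $1$ as $n\to\infty$. So $B$ is compact and $\kappa<3$. For
fixed $n$, $\kappa_{n,+}\to3-2/n$ as $\rho\to1$. Parts (1) and (3) of Theorem
\ref{spectral} give the claim.

(2) Suppose that $G$ takes integer values $k\ge1$ with probabilities $p_k$, and
put $F=\exp(-\psi^{-1})$. Then
\begin{equation}\label{integer}
c(u,v)=F'(u)F'(v)\sum_kk^2p_k\{F(u)F(v)\}^{k-1}.
\end{equation}
Take $p_1=p_N=1/2$. This copula is smooth, since $F$ is the inverse of
$(t+t^N)/2$. Conditioning on $G$ shows that, as $N\to\infty$, it converges weakly
to the uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$.

Fix $h\in C_c^\infty(0,1)$ with $h(\frac12)=1$. In the symmetric setting (C.2)
holds with $\delta=1$, so \eqref{A} gives $\|PA(h,h)\|^2\le2\int h'^2$. For every
function $k$ that is smooth on the closed square, integration by parts gives
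\[
\|A(h,h)\|^2\ge
\big(\E[h(U_1)\partial_1k+h(U_2)\partial_2k]\big)^2\big/\,\E k^2 .
\]
Take $k(u,v)=\chi_1((u-\frac12)/\epsilon')\chi_2(v)$, where
$\chi_1\in C_c^\infty(\mathbf R)$, $\chi_1(0)=1$,
$\chi_2\in C_c^\infty(0,\frac12)$ and $\int\chi_2=1$. Under the limit law the
numerator is $4+O(\epsilon')$ and the denominator is $O(\epsilon')$. Letting
$N\to\infty$ and then $\epsilon'\to0$ shows that $\kappa\to\infty$. Apply Theorem
\ref{spectral}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{flow}]
(1) Put $\lambda_\theta=\|W\|^2/\|s\|^2$ and $w_\theta=W/\lambda_\theta$. In type
(b) we have $s=-Bw_\theta$, that is, $s+Ah_\theta=w_\theta$, where $h_\theta$ is
given by \eqref{B}. By \eqref{W}, $w_\theta$ and $h_\theta$ are smooth in
$(\theta,u)$. Solve
\[
\partial_\theta F_{\theta,j}=h_{\theta,j}(F_{\theta,j}),\qquad
F_{\theta_1,j}(x)=x .
\]
Since $h_{\theta,j}$ vanishes at $0$ and $1$, the solutions are increasing
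diffeomorphisms of $[0,1]$. The density
$p_\theta(x)=c_\theta(F_\theta(x))\prod_jF_{\theta,j}'(x_j)$ has copula
$C_\theta$, and
\begin{equation}\label{chain}
\partial_\theta\log p_\theta=(s+Ah_\theta)\circ F_\theta .
\end{equation}
The right side equals the additive function $w_\theta\circ F_\theta$. This proves
\eqref{tilt}. The uniform distance from $\log c_\theta$ to the additive functions
is thus constant in $\theta$. It is positive, because $B=0$ at independence.

(2) Let $E_r$ be the Banach space of additive $C^r$ functions on the closed cube,
modulo constants. For $a\in E_r$, let $p\propto c\,e^a$ have margins $p_j$ and
expectation $\E_a$. For $w\in E_r$, centered under $p$, define
\begin{gather*}
l_j=\partial_j\ell-\E_a[\partial_j\ell\mid x_j],\qquad
\zeta_j=\E_a[w\mid x_j],\qquad h_j=\frac1{p_j}\int_0^{x_j}\zeta_jp_j,\\
B_aw=\sum_j(\zeta_j+h_jl_j)-w,\qquad
T_aw=-\sum_j\int_0^{x_j}\E_a[\,l_jB_aw\mid x_j=t]\,dt .
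\end{gather*}
For smooth $a$, formulas \eqref{A}, \eqref{W} and \eqref{two} identify $B_a$ and
$T_a$ with $B$ and $B^*B$ for the copula of $p$, written in the coordinates $x$.
No derivative of $a$ or $w$ occurs in these definitions. Hence $a\mapsto T_a$ is
a smooth map from $E_r$ to the bounded operators $E_r\to E_{r+1}$, for each
$r\ge0$.

In particular $T_0$ is compact on $E_0$. It has the same nonzero eigenvalues and
eigenfunctions as $B^*B$, which maps $\cA$ into $E_0$. By self-adjointness,
$\lambda$ is algebraically simple. The implicit function theorem gives an
eigenvalue $\lambda(a)>0$ and an eigenfunction $w(a)$ of $T_a$, both smooth in
$a$ near $0\in E_0$. Solve the ordinary differential equation
\begin{equation}\label{ode}
\partial_\theta a_\theta=w(a_\theta),\qquad a_0=0,
\end{equation}
in $E_0$. If $a_\theta$ and $w(a_\theta)$ are smooth curves in $E_r$, then
$w=T_aw/\lambda(a)$ and \eqref{ode} show that they are smooth curves in
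$E_{r+1}$. So the copulas of the densities $p_\theta\propto c\,e^{a_\theta}$ form
a smooth model.

The marginal distribution functions of $p_\theta$ have $\theta$-derivatives
$h_jp_j$. The chain rule \eqref{chain} therefore gives
$s=-B_{a_\theta}w(a_\theta)$. This score is nonzero and of type (b). Conversely,
by part (1), any model of type (b) with eigenvalue $\lambda$ at $C$ comes from a
curve $a_\theta$ whose derivative is, near $C$, a nonzero multiple of
$w(a_\theta)$. After a change of parameter it solves \eqref{ode}, which proves
uniqueness.

(3) The eigenvalues of $B^*B$ are the min-max values of the quotient
$\|(\Id-P)Ah\|^2/\|PAh\|^2$. They depend continuously on $c\in C^1$. At the FGM
copula use the coordinates $x=2u-1$ and $y=2v-1$. As $\vartheta\to0$, the quotient
divided by $\vartheta^2$ converges, uniformly in $h$, to
\[
R(h)=\frac{\frac13(\Var\,h_1+\Var\,h_2)+2\,\E[xh_1]\,\E[yh_2]}
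{\E h_1'^2+\E h_2'^2},
\]
where $x$ and $y$ are uniform on $[-1,1]$. On the hyperplane
$\E[xh_1]+\E[yh_2]=0$, Wirtinger's inequality gives $R\le1/(3\pi^2)$. For
$h_1=h_2=\sin(\pi\,\cdot)$ we have $R=1/(3\pi^2)+2/\pi^4$. The largest eigenvalue
is therefore positive and simple for small $\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{never}]
The lower bound is Theorem \ref{main}. For the strict inequality we exclude both
types.

\emph{Type (a).} The Frank, AMH and Joe frailties are integer valued, with
$p_1,p_2>0$. In \eqref{integer}, $F(v)$ equals respectively
\[
\frac{1-e^{-\theta v}}{1-e^{-\theta}},\qquad\frac{v}{1-\theta+\theta v},\qquad
1-(1-v)^\theta .
\]
That formula shows that $\partial_1\ell(0,v)$ is a strictly increasing affine
function of $F(v)$, and that $c(0,v)=F'(v)$. Up to constants, $s(0,v)$ therefore
equals $-v$, $2(1-v)/(1-\theta+\theta v)$ and $\log(1-v)$. Each is strictly
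decreasing. So $W_1'(0+)$, which is the conditional covariance of $s$ and
$\partial_1\ell$ at $u=0$, is negative.

In the Clayton model, $s(1,v)$ and $\partial_1\ell(1,v)$ equal $\log v$ and
$(1+2\theta)v^\theta$ up to constants. So $W_1'(1-)>0$. Dominated convergence
justifies these limits in \eqref{W}: near the edge in question, $c$ and
$\partial_1\ell$ are bounded, and $|s|$ is at most a multiple of
$1+|\log\{v(1-v)\}|$.

In the Gumbel model put $x=-\log u$, $y=-\log v$ and
$t=(x^\theta+y^\theta)^{1/\theta}$. Given $x$, the variable $y$ has survival
function $e^{x-t}(x/t)^{\theta-1}$ and hazard rate
\[
r=(y/t)^{\theta-1}\{1+(\theta-1)/t\}.
\]
The Fisher information matrix of a family of lifetime densities is the matrix of
second moments of the gradient of the log hazard rate (Efron and Johnstone,
1990). Applied with the parameters $(\theta,x)$, this shows that type (a)
requires $\E[\partial_\theta\log r\ \partial_x\log r\mid x]=0$. For $x\ge1$,
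uniformly in $y$,
\[
\partial_\theta\log r=\log(y/t)+O(1),\qquad
-x\,\partial_x\log r=(\theta-1)(x/t)^\theta\Big\{1+\frac1{t+\theta-1}\Big\}.
\]
The first function is bounded above, and the second is positive and bounded. The
variable $t-x$ is stochastically smaller than a standard exponential. So, as
$x\to\infty$, the two functions tend in probability to $-\infty$ and $\theta-1$.
The expectation of their product tends to $-\infty$, which excludes type (a).

\emph{Type (b).} By \eqref{B}, there would be $h\in H_0^1$ such that
\begin{equation}\label{necessary}
s(u,v)-h(u)\,\partial_1\ell(u,v)-h(v)\,\partial_2\ell(u,v)
\quad\text{is additive.}
\end{equation}
The Frank and AMH models are smooth, and $h(0)=h(1)=0$. Evaluating
\eqref{necessary} at the four corners shows that
$\log[c(0,0)c(1,1)/\{c(0,1)c(1,0)\}]$ has zero derivative in $\theta$. But this
quantity equals $2\theta$ and $\log\{(1+\theta)/(1-\theta)^3\}$, respectively,
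which is a contradiction.

For the other three families, $\partial_1\ell$ is strictly increasing in $v$,
since $G$ is not degenerate. Subtracting \eqref{necessary} at two values of $v$
and solving for $h(u)$ shows that $h$ is infinitely differentiable on $(0,1)$.
Pass to the coordinates of Lemma \ref{key}. By the chain rule,
\eqref{necessary} says that, for some infinitely differentiable $k$,
\[
\partial_\theta\log g(x+y)-\{k(x)+k(y)\}(\log g)'(x+y)\quad\text{is additive.}
\]
Put $z=x+y$ and $\Lambda=\log v_2$. Apply $\partial_x\partial_y$ and divide by
$v_2$, to get
\begin{equation}\label{lie}
\partial_\theta\Lambda(z)=k'(x)+k'(y)+\{k(x)+k(y)\}\Lambda'(z).
\end{equation}
Let $\mathcal K=\Lambda''/v_2$. Up to a constant factor, this is the curvature
that Kim and McCann (2010) attach to the cost $\log g(x+y)$. Applying
$\partial_x\partial_y$ to \eqref{lie} and eliminating $k'$ gives
\begin{equation}\label{curv}
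\partial_\theta\mathcal K(z)=\{k(x)+k(y)\}\,\mathcal K'(z).
\end{equation}
In the Clayton model $\mathcal K\equiv2/(2+\alpha)$, which contradicts
\eqref{curv}.

In the Gumbel and Joe models, $g(z)$ equals respectively
\[
\alpha z^{\alpha-2}e^{-z^\alpha}(1-\alpha+\alpha z^\alpha)
\qquad\text{and}\qquad
\alpha(1-e^{-z})^{\alpha-2}e^{-z}(1-\alpha e^{-z}).
\]
Hence $z^2v_2(z)\to2-\alpha$ as $z\to0$, and this limit commutes with
$\partial_\theta$ and $z\partial_z$. So $\partial_\theta\mathcal K$ tends to
$\partial_\theta\{2/(2-\alpha)\}\ne0$. By \eqref{curv}, $k(x)+k(y)$ depends only
on $z$ when $z$ is small. Thus $k(x)=k_0+k_1x$ near $0$. As
$z\Lambda'(z)\to-2$, the right side of \eqref{lie} tends to $0$ if $k_0=0$, and
is unbounded otherwise. The left side tends to $\alpha^2/(2-\alpha)$, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{div}]
(1) Let $\tilde q$ be the centered version of $q+\sum_jW_j^q$. Integration by
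parts gives $\E[q\,Ah]=-\sum_j\E[h_j\partial_jq]$. With \eqref{A} and
\eqref{Vphi}, this shows that $\tilde q\perp\cT$. Hence
$(\E[qs])^2=\langle\tilde q,s\rangle^2\le\|\tilde q\|^2I_*$. So
$V_\phi\ge I_*^{-1}$, and Theorem \ref{main} applies.

(2) Since $\partial_j\ell=O(\theta)$ uniformly, \eqref{B} gives
$\|B\|=O(\theta)$. By Theorem \ref{spectral}(1),
\[
1\le VI_*\le1+\frac{(\kappa-1)^2}{4\kappa}=1+O(\theta^4).
\]
Next, $q=s-\gamma\theta s_0^2+O(\theta^2)$ uniformly. Write
$(\Id-P)(q-\E q)=a(s+r)$, with $a$ a scalar and $r\perp s$. Then $a\to1$ and
$\|r\|^2=\gamma^2\theta^2\Delta^2+o(\theta^2)$, because $c_\theta\to1$ and
$s\to s_0$ uniformly. As $\tilde q\perp\cT$, we have
$\tilde q=a\{s+r-B^*(s+r)\}$. Using $M=\Id+O(\theta^2)$, we obtain
\[
V_\phi=\frac{\langle s+r,M(s+r)\rangle}{I^2}
=V+\frac{\|r\|^2}{I^2}+O(|\theta|^3).
\]
Multiply by $I_*$, and note that $I$ and $I_*$ both tend to $\int s_0^2$.
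\end{proof}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alquier, P., Ch\'erief-Abdellatif, B.-E., Derumigny, A. and Fermanian, J.-D.
(2023). Estimation of copulas via maximum mean discrepancy. \emph{J. Amer.
Statist. Assoc.} 118, 1997--2012.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins
University Press.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares.
\emph{Biometrika} 62, 121--128.

Bouzebda, S. and Keziou, A. (2010). New estimates and tests of independence in
semiparametric copula models. \emph{Kybernetika} 46, 178--201.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of
semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101,
1228--1240.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the
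hazard rate. \emph{Ann. Statist.} 18, 38--62.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation
procedure of dependence parameters in multivariate families of distributions.
\emph{Biometrika} 82, 543--552.

Genest, C. and Werker, B. J. M. (2002). Conditions for the asymptotic
semiparametric efficiency of an omnibus estimator of dependence parameters in
copula models. In \emph{Distributions with Given Marginals and Statistical
Modelling}, 103--112. Kluwer.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric
competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian
copulas. \emph{Bernoulli} 20, 604--622.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous
bivariate densities. \emph{Comm. Statist. Theory Methods} 16, 863--876.

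Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman and
Hall.

Kim, Y.-H. and McCann, R. J. (2010). Continuity, curvature, and the general
covariance of optimal transportation. \emph{J. Eur. Math. Soc.} 12, 1009--1040.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the
bivariate normal copula model: normal margins are least favourable.
\emph{Bernoulli} 3, 55--77.

Kruskal, W. (1968). When are Gauss--Markov and least squares estimators
identical? A coordinate-free approach. \emph{Ann. Math. Statist.} 39, 70--75.

Maguluri, G. (1993). Semiparametric estimation of association in a bivariate
survival function. \emph{Ann. Statist.} 21, 1648--1662.

Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions.
\emph{J. Amer. Statist. Assoc.} 83, 834--841.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and
Kantorovich inequalities. \emph{Aequationes Math.} 40, 89--93.

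Oakes, D. (1994). Multivariate survival distributions. \emph{J. Nonparametr.
Statist.} 3, 343--354.

Okhrin, O. and Zografos, K. (2026). Minimum cumulative power divergence
estimation with applications to copulas. arXiv:2611.12203.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric
Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann.
Statist.} 42, 1911--1940.

Shih, J. H. and Louis, T. A. (1995). Inferences on the association parameter in
copula models for bivariate survival data. \emph{Biometrics} 51, 1384--1399.

Tsukahara, H. (2005). Semiparametric estimation in copula models. \emph{Canad. J.
Statist.} 33, 357--375.
\par}

\end{document}
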